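# Robust Neighborliness of Polyhedral Regularization with Normalized Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, $2k+1$ linear measurements can identify all faces spanned by at most $k$ out of $M$ vertices of a polytope, however large $M$ is. We ask how many measurements $Q$ are needed for penalized least squares to recover the same faces under arbitrarily small noise. When the images of the $M$ vertices have unit norm, we prove that $Q\ge c\min(M/\log M,\,k^{5/4})$ for every polyhedral gauge and every operator. No randomness, conditioning or margin in the identifiability criterion is assumed. If these images form an orbit of a group of isometries, the bound becomes $c\min(M,k^{3/2})$. Conversely, we construct normalized examples with $k$ of order $Q^{2/3}$ and $M$ of order $Q^{4/3}$, up to logarithms. The general bound and the construction carry over to a higher-order version of Erdős's problem on acute sets. The exact exponent remains open.

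## I. Introduction

### A. Polyhedral Regularization

Let $y=\Phi x_0+w\in\mathbb R^Q$ be noisy measurements of $x_0\in\mathbb R^N$. Vaiter, Peyré and Fadili [1] study the estimator

$$x^\star\in\operatorname*{argmin}_{x\in\mathbb R^N}\ \tfrac12\|y-\Phi x\|^2+\lambda J_H(x),\qquad J_H(x)=\max_i\langle x,h_i\rangle, \tag{1}$$

where $\mathcal P_H=\{J_H\le1\}$ is a polytope with the origin in its interior. The indices attaining the maximum form the *$H$-support* of $x$. Two nonzero vectors have the same $H$-support exactly when their rays meet the relative interior of the same face.

The main result of [1] attaches a number $\mathrm{IC}_H$ to a face. Under injectivity and nondegeneracy conditions, $\mathrm{IC}_H>0$ guarantees that (1) recovers the face at small noise, and $\mathrm{IC}_H<0$ rules this out. That result concerns one face at a time. This paper asks how many faces a single operator can recover in this way.

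### B. Relation to Neighborliness and Acute Sets

For equality-constrained recovery without noise, the answer is given by neighborliness [2]. Mapping the vertices of a simplex to the trigonometric moment curve identifies every nonnegative combination of $k$ of them from $2k+1$ measurements. Random projections also give a linear relation between $k$ and $Q$ when the number of vertices is proportional to $Q$ [3].

Recovery by (1) depends on Euclidean geometry as well as on the face lattice. For unit-norm images and $k=2$, the strict criterion says that all triangles formed by the images are acute. Such sets in $\mathbb R^d$ have at most $2^d$ points [4], and can have $2^{d-1}+1$ [5]. The construction in [5] has angles extremely close to $\pi/2$ and beats the earlier random constructions exponentially. A limitation valid for every operator therefore has to cover configurations that satisfy the criterion with arbitrarily small margin.

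### C. Prior Work

For $\ell^1$ regularization, the criterion of [1] is that of Fuchs [6]. Coherence estimates verify it on all supports of size up to order $\sqrt Q$ [7]. Wainwright [8] determined the number of Gaussian measurements needed for one support. The distinction between identifiability and recovery by (1) is developed for general polyhedral gauges in [9]. A quadratic lower bound for sup-norm estimation with random designs, in an adaptive model, appears in [10]. A different higher-order version of the problem of [4] is studied in [11]. None of these works bounds the order of uniform face recovery for arbitrary operators and nonsymmetric gauges.

Several tools below are classical. The passage from certificates to a maximum principle is a finite version of a fact from potential theory [12]. We also use Maurey's sampling argument [13], a determinant argument from online learning [14], and the Welch bound. The exponent $2/3$ has appeared for codes with small one-sided correlation, in work of Sidel'nikov and of Balla. The new ingredients are Lemmas 2 and 4.

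## II. Contributions

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Definition 1.** A proper face $F$ of $\mathcal P_H$ is *robust* for $\Phi$ if every $x_0\in\operatorname{ri}F$ admits $c_0,\lambda_0>0$ with the following property. Whenever $c_0\|w\|<\lambda<\lambda_0$, problem (1) has a unique solution, and this solution has the $H$-support of $x_0$.

This is the conclusion of [1, Theorem 1]. The constants may depend on $x_0$, $H$ and $\Phi$ in any way.

**Definition 2.** Let $a_1,\dots,a_M$ be distinct vertices of $\mathcal P_H$, with $M\ge2$, and let $1\le k\le M$. The *atoms* $v_i=\Phi a_i$ are *robustly $k$-neighborly* if $\operatorname{conv}\{a_i:i\in S\}$ is a robust face whenever $1\le|S|\le k$. They are *normalized* if $\|v_i\|=1$ for all $i$.

### A. Lower Bounds

The main result applies to every gauge and every operator with normalized atoms.

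**Theorem 1.** *Suppose that $M$ normalized atoms in $\mathbb R^Q$ are robustly $k$-neighborly. Then*

$$Q\ge c\,\min\Big(\frac{M}{\log M},\ k^{5/4}\Big).$$

*If their pairwise distances are at least $\gamma>0$, then $\log M$ may be replaced by $\log(4/\gamma)$.*

Thus $k\le CQ^{4/5}$ as soon as $M\ge CQ\log(2Q)$. For atoms with a fixed separation, a large enough constant ratio $M/Q$ suffices. In these regimes, no normalized design makes the linear neighborliness of [2], [3] robust.

Symmetry gives a larger exponent.

**Theorem 2.** *Suppose in addition that a group of orthogonal maps permutes the atoms transitively. Then*

$$Q\ge c\,\min(M,\ k^{3/2}).$$

This covers nonnegative signals observed through an arbitrary set of discrete Fourier coefficients.

### B. Existence

The square-root order given by coherence can be exceeded.

**Theorem 3.** *For every sufficiently large $Q$, there are a simplex $\mathcal P_H$ and an operator $\Phi$ with $Q$ rows having $M$ normalized, robustly $k$-neighborly atoms, where*

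$$M\ge \frac{c\,Q^{4/3}}{\log^3Q},\qquad k\ge \frac{c\,Q^{2/3}}{\log^3Q}.$$

For normalized atoms, the best exponent of $Q$ in this range of $M$ therefore lies between $2/3$ and $4/5$. We do not close this gap. The atoms of Theorem 3 need not form an orbit, so they do not show that Theorem 2 is sharp. Atoms of unequal norms are not treated.

### C. Higher-Order Acute Sets

A simplex is *well-centered* if it is nondegenerate and its circumcenter lies in its relative interior. A well-centered triangle is an acute triangle.

**Corollary 1.** *Suppose that every subset of at most $k+1$ among $M>k\ge1$ points of $\mathbb R^d$ spans a well-centered simplex. Then $d\ge c\min(M/\log M,k^{5/4})$. For large $d$, such sets exist with $M\ge cd^{4/3}/\log^3d$ and $k\ge cd^{2/3}/\log^3d$.*

## III. Proofs

Theorems 1 and 2 are trivial for bounded $k$. In Sections III-A to III-C we assume $k\ge25$ and set $\tau=1/(k-3)$.

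### A. Preparatory Lemmata

For $\mu\in\mathbb R_+^M$, write

$$|\mu|=\sum_i\mu_i,\qquad v(\mu)=\sum_i\mu_iv_i,\qquad u_\mu(i)=\langle v_i,v(\mu)\rangle .$$

We use two conditions on the atoms.

**$(\mathrm C_k)$:** For $1\le|S|\le k$, some $\eta_S\in\operatorname{span}\{v_i:i\in S\}$ satisfies $\langle\eta_S,v_i\rangle\le1$ for all $i$, with equality on $S$.

**$(\mathrm{MP}_k)$:** For every nonzero $\mu\ge0$ with at most $k$ nonzero entries, $u_\mu$ attains its maximum on $\operatorname{supp}\mu$.

**Lemma 1.** *Robustly $k$-neighborly atoms are distinct and satisfy $(\mathrm C_k)$. Moreover, $(\mathrm C_k)$ implies $(\mathrm{MP}_k)$.*

*Proof.* Take $x_0$ in the relative interior of the face $F$ indexed by $S$. Let $x^\star$ solve (1) with $w=0$ and small $\lambda$. The vector $\eta_S=\Phi(x_0-x^\star)/\lambda$ lies in the required span, and $\Phi^*\eta_S\in\partial J_H(x^\star)$. This functional is at most $1$ on $\mathcal P_H$ and equals $1$ at a point of $\operatorname{ri}F$, hence on all of $F$. This proves $(\mathrm C_k)$. If $v_i=v_j$ with $i\ne j$, a solution $ta_i$ could be replaced by $ta_j$, contradicting uniqueness.

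Now assume $(\mathrm C_k)$, let $\mu$ have support $S$ with $1\le|S|\le k$, and fix $j$. Let $v(\nu)$ be the projection of $v_j$ on the cone generated by $\{v_i:i\in S\}$, where $\nu\ge0$ has support $S'\subset S$. The residual $v_j-v(\nu)$ has nonpositive inner product with the atoms in $S$ and is orthogonal to those in $S'$. Hence either $\nu=0$ or $|\nu|=\langle\eta_{S'},v_j\rangle\le1$. Also $\max_Su_\mu\ge0$, because $\sum_i\mu_iu_\mu(i)=\|v(\mu)\|^2$. Therefore

$$u_\mu(j)\le\sum_i\nu_iu_\mu(i)\le\max_Su_\mu.\qquad\blacksquare$$

From here to the end of Section III-C, we assume only that the $v_i$ are distinct unit vectors satisfying $(\mathrm{MP}_k)$. This assumption passes to subfamilies. Applying it to $\mu=e_l+e_m$ gives

$$\langle v_l-v_a,\ v_m-v_a\rangle\ge0\qquad\text{for all }a,l,m. \tag{2}$$

The next lemma extends the maximum principle to supports of any size. Its error is proportional to a squared distance, so it remains useful for very close atoms.

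**Lemma 2.** *Let $\mu$ be any probability vector, and suppose that $u_\mu(a)\ge u_\mu(m)$ for all $m\in\operatorname{supp}\mu$. Then*

$$u_\mu(i)\le u_\mu(a)+\tau\|v_i-v_a\|^2\qquad\text{for all }i.$$

*Proof.* For $m\ne a$, set $d_m=v_m-v_a$ and $z_m=2d_m/\|d_m\|^2$. For a vector $\xi$ indexed by $m\neq a$, set $d(\xi)=\sum_m\xi_md_m$. If a probability vector $\mu'$ agrees with $\xi$ outside $a$, then

$$u_{\mu'}(m)-u_{\mu'}(a)=\tfrac12\|d_m\|^2\big(\langle z_m,d(\xi)\rangle-1\big). \tag{3}$$

Call $\xi\ge0$ *admissible* if $\langle z_m,d(\xi)\rangle\le1$ for all $m\in\operatorname{supp}\xi$. Consider the linear functionals

$$\xi\mapsto\sum_m\xi_m,\qquad \xi\mapsto\langle z_i,d(\xi)\rangle\quad(i\ne a).$$

Their coefficients are nonnegative by (2). Let $V_s$ be the largest value that any of them takes on an admissible vector with at most $s$ nonzero entries. These vectors form the union, over $|S|\le s$, of the polytopes

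$$\Pi_S=\{\xi\in\mathbb R_+^S:\ \langle z_m,d(\xi)\rangle\le1\text{ for all }m\in S\}.$$

Each $\Pi_S$ is bounded because $\langle z_m,d_m\rangle=2$. Thus $V_s$ is positive and attained.

*Small supports.* Let $\xi$ be admissible with at most $k-1$ nonzero entries. If $|\xi|>1$, then (3) applied to $\xi/|\xi|$ shows that $a$ has a larger value than every point of the support, contradicting $(\mathrm{MP}_k)$. So $|\xi|\le1$, and we may place the remaining mass at $a$. Then (3) and $(\mathrm{MP}_k)$ give $\langle z_i,d(\xi)\rangle\le1$ for all $i\ne a$. Hence $V_{k-1}\le1$.

*Removing one point.* Suppose that $s\ge k$ and $V_s>V_{s-1}$. The value $V_s$ is attained by one of the functionals, say $\ell$, at a vertex $\xi$ of some $\Pi_S$, with $\operatorname{supp}\xi=S$ and $|S|=s$. All $s$ upper constraints are therefore active and linearly independent. Linear programming duality gives $\nu\in\mathbb R_+^S$ such that

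$$\ell(\zeta)=\sum_{m\in S}\nu_m\langle z_m,d(\zeta)\rangle\quad(\zeta\in\mathbb R^S),\qquad |\nu|=V_s.$$

Since $|\xi|\le V_s$, the Cauchy–Schwarz inequality provides $l\in S$ with $\xi_l\nu_l\le V_s^2/s^2$.

Choose $\zeta\in\mathbb R^S$ with $\zeta_l=1$ such that $d(\zeta)$ is the component of $d_l$ orthogonal to the other $d_m$, $m\in S$. Then $\langle z_m,d(\zeta)\rangle=0$ for these $m$, and $0\le\langle z_l,d(\zeta)\rangle\le2$. The vector $\xi-t\zeta$ stays in $\Pi_S$ until one of its coordinates vanishes, which happens at some $t\le\xi_l$. Consequently

$$V_{s-1}\ge V_s-2V_s^2/s^2.$$

Deleting the coordinate of $\xi$ that contributes least to $\ell$ also preserves admissibility, so $V_{s-1}\ge(1-1/s)V_s$. Together these inequalities give

$$\frac1{V_{s-1}}-\frac1{V_s}\le\frac{2}{s(s-1)},$$

which is also true when $V_s=V_{s-1}$.

Summing over $s\ge k$ yields $V_s\le(k-1)/(k-3)=1+2\tau$ for all $s$. The restriction of $\mu$ to indices other than $a$ is admissible, so (3) concludes the proof. $\blacksquare$

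Fix a family of at least two atoms. Let $p_l=v(\nu^l)$ be the projection of $v_l$ on the convex hull of the other members, where $\nu^l$ is a probability vector with $\nu^l_l=0$. Define

$$r_l=v_l-p_l,\qquad c_l=\langle r_l,p_l\rangle,\qquad g_l(i)=\langle r_l,p_l-v_i\rangle .$$

The *residual* $r_l$ is nonzero, since the atoms are distinct points of a sphere. Optimality of the projection gives

$$g_l(i)\ge0\ \ (i\ne l),\qquad g_l=0\text{ on }\operatorname{supp}\nu^l,\qquad g_l(l)=-\|r_l\|^2. \tag{4}$$

For any $\mu\ge0$ on the family,

$$\langle r_l,v(\mu)\rangle=c_l|\mu|+\mu_l\|r_l\|^2-\sum_{i\ne l}g_l(i)\mu_i. \tag{5}$$

An *equilibrium* of a nonempty set $U$ is a probability vector $\mu$ on $U$ minimizing $\|v(\mu)\|$. It satisfies $u_\mu\ge\|v(\mu)\|^2$ on $U$, with equality on $\operatorname{supp}\mu$. Lemma 2 therefore applies to it with every $a\in U$.

**Lemma 3.** *The following statements hold.*

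*(a) $\sigma_l^2:=\sum_i\nu^l_i\|v_i-v_l\|^2\le4\|r_l\|^2$.*

*(b) If $\mu\ge0$ is nonzero and $u_\mu(l)\ge u_\mu(m)$ for all $m\in\operatorname{supp}\mu$, then*

$$\sum_{i\ne l}\frac{g_l(i)}{\|r_l\|^2}\,\mu_i\le\mu_l+8\tau|\mu|.$$

*(c) If the family has at most $k$ members, then $c_l\le0$.*

*Proof.* Let $\bar\mu$ be an equilibrium of $\operatorname{supp}\nu^l$. By (4), (5) and Lemma 2,

$$c_l=\langle r_l,v(\bar\mu)\rangle=\sum_i\nu_i^l\big(u_{\bar\mu}(l)-u_{\bar\mu}(i)\big)\le\tau\sigma_l^2.$$

Under the hypothesis of (c), every term in this sum is nonpositive by $(\mathrm{MP}_k)$. In general, $\sigma_l^2=2\langle r_l,v_l\rangle=2(\|r_l\|^2+c_l)$, and $\tau\le1/4$ gives (a).

For (b), Lemma 2 with $a=l$ gives $\langle r_l,v(\mu)\rangle\ge-\tau\sigma_l^2|\mu|$. Combine this with (5), the bound on $c_l$, and (a). $\blacksquare$

The second key step is a Bessel inequality for the residuals, with a constant independent of the geometry.

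**Lemma 4.** *If the family has at most $k$ members, then every $x\ge0$ satisfies*

$$\Big\|\sum_lx_lr_l\Big\|^2\le2\sum_lx_l^2\|r_l\|^2.$$

*Proof.* Let $x$ maximize the ratio $\|\sum_l x_lr_l\|^2/\sum_l x_l^2\|r_l\|^2$ over nonzero $x\ge0$, and suppose that the maximum is $\kappa>2$. On $L=\operatorname{supp}x$, the first-order condition reads

$$\Big\langle r_l,\sum_mx_mr_m\Big\rangle=\kappa x_l\|r_l\|^2.$$

For $E\subset L$, define

$$\mu^E=\sum_{l\in E}x_le_l+\sum_{l\in L\setminus E}x_l\nu^l,\qquad f_E=u_{\mu^\varnothing}-\sum_{l\in E}x_lg_l.$$

The functions $f_E$ and $u_{\mu^E}$ differ by a constant. Put $t=\max f_\varnothing$. For $l\in L$, (5) and Lemma 3(c) give

$$f_\varnothing(l)-t\le\langle r_l,v(\mu^\varnothing)\rangle=\langle r_l,v(x)\rangle-\kappa x_l\|r_l\|^2\le(1-\kappa)x_l\|r_l\|^2.$$

By (4), for every $E$ we therefore have $f_E<t$ on $L$ and $f_E\le t$ elsewhere.

Choose $E$ maximal for inclusion such that $\max f_E=t$. By $(\mathrm{MP}_k)$, this maximum is attained at some $i\in\operatorname{supp}\mu^E$. Since $i\notin L$, it belongs to $\operatorname{supp}\nu^l$ for some $l\in L\setminus E$. Then $g_l(i)=0$, so $f_{E\cup\{l\}}(i)=t$. This contradicts maximality. $\blacksquare$

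**Lemma 5.** *Let $n=\lfloor\sqrt k\rfloor$ and $\hat r_l=r_l/\|r_l\|$. In a family of any size, every unit vector $\omega$ and every set $L$ with $|L|\le n$ satisfy*

$$\sum_{l\in L}\langle\omega,\hat r_l\rangle^2\le50.$$

*Proof.* For each $l\in L$, draw $n-1$ independent atoms from $\nu^l$. The expected squared distance from $v_l$ to their mean is at most $\|r_l\|^2+\sigma_l^2/(n-1)$. Fix samples achieving this bound. Together with $L$, they form a subfamily of size at most $n^2\le k$.

Let $r_l'$ denote residuals in this subfamily. The projection inequality and Lemma 3(a) yield

$$\|r_l'-r_l\|^2\le\|r_l'\|^2-\|r_l\|^2\le\frac{4\|r_l\|^2}{n-1}\qquad(l\in L).$$

Take $x\ge0$ on $L$ with $\sum_l x_l^2\|r_l\|^2=1$. Since $n\ge5$, Lemma 4 and the Cauchy–Schwarz inequality give

$$\Big\|\sum_l x_lr_l\Big\|\le\sqrt{2\Big(1+\frac4{n-1}\Big)}+\sqrt{\frac{4n}{n-1}}<5.$$

Thus the positive terms $\langle\omega,\hat r_l\rangle$ have squares summing to at most $25$, and so do the negative ones. $\blacksquare$

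### B. Proof of Theorem 1

We construct two sequences of unit vectors whose matrix of inner products has a large diagonal and a small triangular half. A determinant estimate then bounds the dimension.

**1. Selecting pairs.** For $t\ge-2$, choose nested maximal $2^{-t}$-separated sets $Z_t$ of atoms. Then $|Z_{-2}|=1$, and $Z_t$ contains all atoms for large $t$.

Attach each point of $Z_t\setminus Z_{t-1}$ to a point of $Z_{t-1}$ at distance less than $2^{1-t}$. Within each resulting group, including its center, form as many disjoint pairs as possible. This produces between $\frac12|Z_t\setminus Z_{t-1}|$ and $|Z_t\setminus Z_{t-1}|$ pairs of *level* $t$, with lengths in $[2^{-t},2^{2-t}]$. The total number of pairs is between $(M-1)/2$ and $M-1$.

Keep only the levels in the best residue class modulo $\lceil\log_2M\rceil$. This leaves $m\ge cM/\log M$ pairs. If the atoms are $\gamma$-separated, there are at most $C\log(4/\gamma)$ nonempty levels, and we may instead keep the best single level. It remains to prove $Q\ge c\min(m,k^{5/4})$.

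**2. Ordering one level.** Compute residuals in the family of endpoints of the pairs of level $t$. Lemma 3(a) and the bound on the lengths give

$$2^{-t-1}\le\|r_l\|\le2^{2-t}. \tag{6}$$

Let $U$ be a nonempty subset of this family. Apply Lemma 3(b) to an equilibrium of $U$, and sum over $l\in U$. Since $|U|\le2m$, some $i\in U$ satisfies

$$\sum_{l\in U\setminus\{i\}}\frac{g_l(i)}{\|r_l\|^2}\le1+16\tau m.$$

Remove such indices one at a time, keeping the residuals fixed. This orders the family so that

$$\sum_{l\text{ after }i}\frac{g_l(i)}{\|r_l\|^2}\le1+16\tau m\qquad\text{for every }i. \tag{7}$$

**3. The two sequences.** Number the $m$ pairs from the finest level to the coarsest. Within a level, number them by the position of their later endpoint. If pair $j$ has later endpoint $l$ and earlier endpoint $l'$, set

$$b_j=\hat r_l,\qquad \omega_j=\frac{v_l-v_{l'}}{\|v_l-v_{l'}\|}.$$

By (4), $\langle r_l,v_l-v_{l'}\rangle\ge\|r_l\|^2$. Hence (6) gives

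$$\langle b_j,\omega_j\rangle\ge1/8. \tag{8}$$

For an endpoint $i$ after $l$ in the same level, $|\langle r_i,v_l-v_{l'}\rangle|\le g_i(l)+g_i(l')$. By (6) and (7), the numbers $|\langle b_h,\omega_j\rangle|$, for $h>j$ in this level, sum to at most $8(1+16\tau m)$. By Lemma 5, the $n$ largest have squares summing to at most $50$, and each remaining one is at most $\sqrt{50/n}$.

Next, (2) shows that $\langle\omega_j,\cdot\rangle$ varies by at most $\|v_l-v_{l'}\|$ on the convex hull of all atoms. Every residual is a difference of two points of this hull. For a pair $h$ of a coarser retained level, (6) therefore gives $|\langle b_h,\omega_j\rangle|\le8/M$. Altogether,

$$\sum_{h>j}\langle b_h,\omega_j\rangle^2\le50+8\sqrt{\frac{50}{n}}\,(1+16\tau m)+64\le K, \tag{9}$$

where $K=C(1+mk^{-5/4})\ge1$.

**4. Counting dimensions.** Let $T_j=K\,\mathrm{Id}+\sum_{h>j}b_hb_h^*$. By (8), (9) and the Cauchy–Schwarz inequality,

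$$\frac1{64}\le\langle b_j,T_j^{-1}b_j\rangle\,\langle\omega_j,T_j\omega_j\rangle\le2K\langle b_j,T_j^{-1}b_j\rangle.$$

Thus $\det T_{j-1}\ge(1+\frac1{128K})\det T_j$. Since $\det T_m=K^Q$ and $\operatorname{tr}T_0=KQ+m$,

$$\Big(1+\frac1{128K}\Big)^m\le\Big(1+\frac m{KQ}\Big)^Q.$$

The ratio $x=m/(KQ)$ satisfies $x/256\le\log(1+x)$, so it is bounded by an absolute constant. We conclude that $m\le CQ(1+mk^{-5/4})$, as required. $\blacksquare$

### C. Proof of Theorem 2

Compute residuals in the whole family. By symmetry, they have a common squared norm $D$. Averaging over the induced permutation group, we may assume that the matrix $(\nu^l_i)$ is invariant. It is then doubly stochastic. Set

$$W_{jl}=\langle\hat r_j,\hat r_l\rangle,\qquad B_{li}=g_l(i)/D\ \ (i\ne l),\qquad B_{ll}=0.$$

The function $u_{\mathbf 1}$ is constant. Lemma 3(b) therefore bounds the row sums of $B$ by $R=1+8\tau M$. By transitivity, the column sums obey the same bound.

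**1. An energy estimate.** Fix $j$ and put $f=g_j/D$. Then $f(l)-\sum_i\nu_i^lf(i)=-W_{jl}$. Jensen's inequality and double stochasticity give

$$\sum_lW_{jl}^2\le\sum_{l,i}\nu_i^l\big(f(l)-f(i)\big)^2=-2\sum_lf(l)W_{jl}.$$

If $l\ne j$ and $f(l)>0$, then $\nu^j_l=0$ by (4). In that case,

$$-W_{jl}=B_{lj}-\sum_i\nu^j_iB_{li}\le B_{lj}.$$

Since $f(j)=-1$, it follows that

$$\sum_lW_{jl}^2\le2+2\sum_lB_{jl}B_{lj}. \tag{10}$$

**2. Bounding the last sum.** Put $\theta=32\sqrt\tau$ and $\alpha=\min(\frac12,\frac1{R\sqrt\tau})$. Define $\mu_j=1$, $\mu_l=\alpha B_{lj}$ when $B_{lj}>\theta$, and $\mu_l=0$ otherwise. Then $|\mu|\le2/\sqrt\tau$, so $8\tau|\mu|\le\theta/2$.

Every $l\in\operatorname{supp}\mu\setminus\{j\}$ satisfies

$$(B\mu)_l\ge B_{lj}>\mu_l+8\tau|\mu|.$$

By Lemma 3(b), none of these indices maximizes $u_\mu$ on the support. Hence $j$ does, and the same lemma gives $(B\mu)_j\le1+\theta/2$. Therefore

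$$\sum_lB_{jl}B_{lj}\le\frac{1+\theta/2}{\alpha}+\theta R\le C(1+Mk^{-3/2}).$$

Finally, $W$ is positive semidefinite with trace $M$ and rank at most $Q$, so $\sum_{j,l}W_{jl}^2\ge M^2/Q$. With (10), this gives $M/Q\le C(1+Mk^{-3/2})$. $\blacksquare$

### D. Proof of Theorem 3

Choose an odd prime $q$ with $Q^{1/3}/3\le q\le Q^{1/3}$. The affine polar graph $VO_4^-(q)$ joins two distinct points of $\mathbb F_q^4$ when a fixed elliptic quadratic form vanishes on their difference. It is regular of degree $\Delta=(q^2+1)(q-1)$. On $\mathbf 1^\perp$, its adjacency matrix $A$ has the eigenvalue $-(q^2-q+1)$ with multiplicity $\Delta$, and its only other eigenvalue is $q-1$ [15, §3.3]. Hence

$$G=\frac1{1+q^{-2}}\Big(\mathrm{Id}-\frac A{q-1}+\frac{\mathbf 1\mathbf 1^*}{q^2}\Big) \tag{11}$$

is positive semidefinite, with unit diagonal and rank $\Delta\le Q$. It is the Gram matrix of unit vectors $v_i\in\mathbb R^Q$.

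Let $\rho=c_1/\log^3q$ and $k=\lfloor\rho q^2\rfloor$, where $c_1$ is a small constant. We first find a vertex set $\Omega$ with $|\Omega|\ge\rho q^4/2$ such that the principal submatrices of $A$ satisfy

$$\|A_S\|<q-1\qquad\text{for all }S\subset\Omega\text{ with }|S|\le k. \tag{12}$$

**1. Counting neighbors.** Write $e(X,Y)=\mathbf 1_X^*A\mathbf 1_Y$. Suppose that $1\le|X|,|Y|\le q^2$, and evaluate $G\succeq0$ at $\mathbf 1_X/\sqrt{|X|}+\mathbf 1_Y/\sqrt{|Y|}$. Since $A$ has nonnegative entries, this gives

$$e(X,Y)\le4q\sqrt{|X||Y|}.$$

Let $N_t(X)$ be the set of vertices with at least $t$ neighbors in $X$. If $t>4\sqrt{|X|}$, the last inequality prevents $N_t(X)$ from containing $q^2$ vertices. It can then be applied to $Y=N_t(X)$, and yields $|N_t(X)|\le16q^2|X|/t^2$.

**2. Random selection.** Put each vertex in $\Omega$ independently with probability $\rho$. A binomial variable exceeds $s$ with probability at most $2^{-s}$ when $s$ is at least six times its mean. Take a union bound over $X$ and the integers $t\le|X|$. With probability tending to one, $|\Omega|\ge\rho q^4/2$ and

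$$|N_t(X)\cap\Omega|\le100\Big(\frac{\rho q^2|X|}{t^2}+|X|\log q\Big) \tag{13}$$

for all $1\le|X|\le q^2$ and $t>4\sqrt{|X|}$. Rounding up extends (13) to real $t$. Fix such an $\Omega$.

**3. Proof of (12).** Let $S\subset\Omega$ with $|S|\le k$ and $A_S\ne0$. Choose nonempty $X,Y\subset S$ maximizing $\kappa=e(X,Y)/\sqrt{|X||Y|}$, with $|X|\le|Y|$. Deleting a vertex cannot increase this ratio. Hence every vertex of $Y$ has at least $t=e(X,Y)/(2|Y|)$ neighbors in $X$. Note that $\kappa^2=4t^2|Y|/|X|$.

Put $p=1/(800\log q)$. If $t^2<200|X|/p$, then $\kappa^2\le800k/p$.

Otherwise $pt\ge200$, because $t\le|X|$. Sample $X'\subset X$ at rate $p$. By Chebyshev's inequality, each vertex of $Y$ has fewer than $pt/2$ neighbors in $X'$ with probability at most $1/50$. By Markov's inequality, some $X'$ has $|X'|\le2p|X|$ and leaves at least half of $Y$ in $N_{pt/2}(X')$. Since $pt/2>4\sqrt{|X'|}$, (13) gives

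$$\frac{|Y|}2\le\frac{800\rho q^2|X|}{pt^2}+\frac{|X|}4.$$

In both cases, $\kappa^2\le C\rho q^2\log q$.

We now use the standard passage from edge counts to eigenvalues [16]. Decompose a unit vector $x_1\ge\dots\ge x_{|S|}\ge0$ into normalized indicators of its level sets. The coefficients are nonnegative and sum to

$$\sum_jx_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{1+\log k}.$$

For a Perron vector of $A_S$, this gives $\|A_S\|\le\kappa(1+\log k)\le C\sqrt{c_1}\,q$. Thus (12) holds when $c_1$ is small.

**4. Certificates.** For nonempty $S$ as in (12), the matrix $G_S$ is positive definite. The Neumann series shows that

$$z=\Big(\mathrm{Id}-\frac{A_S}{q-1}\Big)^{-1}\mathbf 1$$

has positive entries. By (11), the quantity $(1+q^{-2})\langle v_i,v(z)\rangle$ equals $1+q^{-2}|z|$ for $i\in S$. For $i\notin S$, it is at most $q^{-2}|z|$. A positive multiple $\eta_S$ of $v(z)$ therefore satisfies $(\mathrm C_k)$, with strict inequality outside $S$.

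**5. Robustness.** Identify $\Omega$ with $\{1,\dots,M\}$. Define $\Phi e_i=v_i$ and

$$\mathcal P_H=\operatorname{conv}\{e_1,\dots,e_M,-\varepsilon\mathbf 1\}\subset\mathbb R^M.$$

For small $\varepsilon>0$, every $\Phi^*\eta_S$ is also less than $1$ at the last vertex. Given $x_0\ge0$ with support $S$, let $x^\star$ vanish outside $S$ and set

$$x_S^\star=x_{0,S}+\Phi_S^+w-\lambda G_S^{-1}\mathbf 1 .$$

Then

$$\eta:=\frac{y-\Phi x^\star}{\lambda}=\eta_S+\frac{(\mathrm{Id}-\Phi_S\Phi_S^+)w}{\lambda}.$$

When $\lambda$ and $\|w\|/\lambda$ are small, $x^\star_S$ is positive. The functional $\Phi^*\eta$ equals $1$ on the vertices in $S$ and is less than $1$ on all others. Hence $\Phi^*\eta\in\partial J_H(x^\star)$, so $x^\star$ solves (1), and it has the $H$-support of $x_0$.

Every other solution has the same image under $\Phi$, and hence the same $\eta$. It must lie in the cone over the same face, on which $\Phi$ is injective. The solution is therefore unique. $\blacksquare$

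### E. Proof of Corollary 1

Being well-centered is an open condition. Bend $\mathbb R^d$ onto a sphere of very large radius and rescale. We may then assume that the points are unit vectors in a small cap of the sphere of $\mathbb R^{d+1}$.

For $|T|\le k+1$, the circumcenter $o_T$ is the point of least norm in the affine hull of the points in $T$. By hypothesis it lies in the relative interior of their convex hull. In particular, it is nonzero.

Let $1\le|S|\le k$ and $j\notin S$. If $\langle v_j,o_S\rangle\ge\|o_S\|^2$, then $o_S$ also has least norm in the convex hull of $S\cup\{j\}$. It would equal $o_{S\cup\{j\}}$ while lying on a facet, which is impossible. Thus $\eta_S=o_S/\|o_S\|^2$ satisfies $(\mathrm C_k)$. The proof of Theorem 1 applies with $Q=d+1$.

Conversely, in Step 4 of Section III-D, the circumcenter of the atoms in $S$ is $v(z)/|z|$, and $z$ is positive. Those simplices are well-centered. Replacing $k$ by $k-1$ gives the existence statement. $\blacksquare$
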